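# Latent Causes from Covariances: An All-or-Nothing Law for Dense Random Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear causal model, with uncorrelated errors of arbitrary variances, on a random acyclic graph with $N$ vertices and constant edge density $p$. Each variable is measured with probability $\alpha$. Call two graphs equivalent if they imply the same polynomial equations among the measured covariances. The following hold with probability tending to one. If $\alpha^2>p$, every equivalent graph, even one with feedback and arbitrarily many latent variables, reproduces the causal relations among all but $O(N^{1-c})$ of the variables, latent ones included, for some $c>0$. If $\alpha^2<p$, the graph implies no equations beyond those among its first $N^{0.9}$ variables. For a uniformly chosen acyclic graph the threshold is $\alpha=1/\sqrt2$. The results concern population covariances and do not provide an efficient search.

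## 1. Introduction

### 1.1 Causal conclusions depend on what was not measured

A causal model that fits the data is a poor guide to action if another model fits equally well and predicts different effects. When variables may have gone unmeasured, there are infinitely many rivals to consider.

Spirtes, Glymour and Scheines [Spirtes 90] counted the possible causal structures and argued that statistical constraints can reduce them to a small set. They closed with two problems: to construct latent variable models from data alone, and to generate the latent variable models equivalent to a given one. Behind both lies a question about information. How much do the equivalent models have in common?

### 1.2 What is known

The information in conditional independence is well understood [Verma 90, Richardson 02], as is that in vanishing tetrads and other minors [Sullivant 10]. Methods that recover latent structure from such constraints require special configurations, such as pure children [Silva 06, Dong 24]. Other methods require non-Gaussian errors [Adams 21, Dai 26]. Criteria for identifying coefficients assume that the graph is given [Foygel 12, Sturma 25].

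Equivalence under all polynomial constraints was studied in [van Ommen 17]. Parsimonious fitting recovers this equivalence class in several settings [Ng 24, Asiaee 26]. Those results leave open what the class contains when the latent structure is unrestricted.

### 1.3 Almost all structures

In a typical acyclic graph with a fixed fraction of its variables hidden, almost every two measured variables share a latent parent. Conditional independence does not separate such pairs, and almost no latent variable has a pure child.

There are about $pN^2/2$ coefficients and $\alpha^2N^2/2$ measured covariances. Counting therefore suggests that the coefficients of a *known* graph might be identifiable when $\alpha^2>p$. We prove that at this same point nearly the whole graph becomes identifiable against every equivalent rival, and that below it the constraints say almost nothing.

## 2. The Claims

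A finite directed graph without loops defines the model $X=BX+\varepsilon$. The coefficient $b_{vu}$ is free if $u\to v$ and zero otherwise. The errors are uncorrelated, with free variances $\Omega=\operatorname{diag}(\omega_v)$. With $O$ the set of measured vertices, put
$$Q=I-B,\qquad R=Q^{-1},\qquad \Gamma=R\Omega R^T,\qquad \Sigma=\Gamma_{OO}.$$
The *total effect* of $u$ on $v$ is $R_{vu}/R_{uu}$.

A *constraint* is a polynomial in the entries of $\Sigma$ that vanishes for all parameter values. Graphs with the same measured vertices are *equivalent* if they have the same constraints. This is the notion of [Spirtes 90], read for linear models and without the requirement of equal numbers of edges. Parameter values are *generic* if they are algebraically independent over $\mathbb Q$, which has probability one under any joint density.

Let $G$ be drawn in either of the following ways, corresponding to the counts of acyclic structures in [Spirtes 90] with and without a time order.

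**(A)** Each pair $u<v$ in $[N]=\{1,\dots,N\}$ is an edge $u\to v$ independently with fixed probability $p\in(0,1)$.

**(B)** $G$ is uniform among labelled acyclic graphs on $N$ vertices. Here $p=1/2$, and we renumber the vertices by the length of the longest path into them, breaking ties by label.

Each vertex is measured independently with fixed probability $\alpha\in(0,1]$. Rival graphs need not respect the numbering. We write $G[t]$ for the graph induced on $[t]$.

**Theorem 1.** *Suppose $\alpha^2>p$. There is $c>0$ such that the following holds with probability tending to one. Let $U=\{v:N^{1-c}<v\le N-N^{1-c}\}$. For every directed graph $H$ equivalent to $G$, cyclic or not, there is an injection $\iota$ of $U$ into the vertices of $H$, fixing measured vertices and sending latent vertices to latent vertices, such that:*

*(a) For distinct $u,v\in U$, the edge $u\to v$ is in $G$ if and only if $H$ has a directed path from $\iota(u)$ to $\iota(v)$ with no intermediate vertex in $\iota(U)$.*

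*(b) Given generic parameters of $G$ and $H$ with the same $\Sigma$, $\iota$ can be chosen so that the total effect of $\iota(u)$ on $\iota(v)$ in $H$ is $\nu_v/\nu_u$ times that of $u$ on $v$ in $G$. The $\nu_u$ are nonzero constants, equal to $1$ for measured $u$.*

**Theorem 2.** *Suppose $\alpha^2<p$ and let $k=\lfloor N^{0.9}\rfloor$. With probability tending to one, the constraints of $G$ are generated by those of $G[k]$. Hence $G$ is equivalent to every graph obtained from $G[k]$ by appending the other measured variables in any order, each with all preceding measured variables as parents.*

**Theorem 3.** *Suppose $\alpha^2>p$ and $\Sigma$ comes from generic parameters of $G$. Among the acyclic graphs that can produce $\Sigma$, keep those whose set of measured covariance matrices has least dimension, and choose one with the fewest vertices. With probability tending to one, this graph and $G$ become isomorphic, by a map fixing measured vertices, after deleting $O(N^{1-c}\log N)$ vertices from each.*

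Some exception at the ends of the order is unavoidable. A latent last vertex leaves no trace, and an edge between the first two vertices can be reversed.

The proof of Theorem 1 studies the tangent space of the model. Every vertex and edge of a rival contributes a matrix of rank at most two to that space, and we determine enough about such matrices to reconstruct $G$. Tangent spaces serve a similar purpose in tensor decomposition [Chiantini 12] and unlabelled rigidity [Gortler 19].

## 3. Causal Structure and Covariance

### 3.1 Derivatives

We allow complex parameters. The constraints of $H$ define an irreducible variety $V_H$. If $H$ and $G$ are equivalent, their generic covariance matrices satisfy the same polynomials over $\mathbb Q$, so an automorphism of $\mathbb C$ carries one to the other. Equivalent graphs therefore always have generic parameters with the same $\Sigma$.

Fix generic parameters $\theta$ of $G$. Let $e_v$ be the unit vectors and put
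$$r_v=Re_v,\qquad g_v=\Gamma e_v,\qquad q_v=Q^Te_v,\qquad x\circ y=xy^T+yx^T.$$
Thus $\Gamma q_v=\omega_vr_v$. We write $\operatorname{pa}$ and $\operatorname{ch}$ for parents and children, with square brackets when the set itself is included, and $O_t=O\cap[t]$. The matrices $Q,R,\Gamma$ of $G[t]$ are the leading submatrices of those of $G$. A statement holds *on $I$* if it holds after restriction to the coordinates in $I$.

A dot denotes the derivative in a direction $\xi=(\dot B,\dot\Omega)$ of parameter space. Then
$$\dot\Gamma=\sum_{u\to v}\dot b_{vu}\,r_v\circ g_u+\sum_v\dot\omega_v\,r_vr_v^T.\tag{1}$$
The matrices $\dot\Sigma$ form a space $T$ of dimension $\dim V_G$. Changing the unit of a latent variable $u$ gives a direction with $\dot\Gamma=e_u\circ g_u$ and $\dot\Sigma=0$. Linear combinations of these directions are called *rescalings*.

We use genericity in three ways.

1. A matrix of rational polynomials in the parameters has its greatest rank at $\theta$.
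2. If $k$ parameters are rational functions of the others and of $l$ further numbers, then $k\le l$.
3. For each parameter there is a derivation of the field $\mathbb C$ that equals $1$ on it and $0$ on the others. Let $\partial_\lambda$ be the combination of these with coefficients $\lambda$. It can be applied to any equation between complex numbers. Requiring it to annihilate a given number is one linear condition on $\lambda$.

### 3.2 A counting principle

**Lemma 1.** *In any acyclic graph with generic parameters, let $\mu=Rx+\Gamma\gamma$ and $h=R^T\gamma$ have supports $\Lambda$ and $D$. Then*
$$|(\operatorname{ch}\Lambda\cup\operatorname{pa}[D])\setminus(\operatorname{supp}x\cup\operatorname{supp}\gamma)|\le|\Lambda|+|\operatorname{supp}x\cap\operatorname{supp}\gamma|,\tag{2}$$
$$|\operatorname{pa}[D]\setminus\operatorname{supp}\gamma|\le|D|.\tag{3}$$

*Proof.* We have $Q\mu=x+\Omega h$ and $Q^Th=\gamma$. For each $v$ in $\operatorname{ch}\Lambda\cup\operatorname{pa}[D]$ with $x_v=0$, we solve for one parameter, in the following order.

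- If $v\notin D$ has a parent $u\in\Lambda$, solve $(Q\mu)_v=0$ for $b_{vu}$.
- Take the other $v\notin D$ in decreasing order. Each has a child $d\in D$. Solve $(Q^Th)_v=\gamma_v$ for $b_{dv}$. The entries of $h$ involved depend only on $\gamma$ and on columns of $B$ after $v$.
- If $v\in D$, solve $(Q\mu)_v=\omega_vh_v$ for $\omega_v$.

These parameters are distinct, and they are rational functions of the others and of $\mu,\gamma$. Their number is thus at most $|\Lambda|+|\operatorname{supp}\gamma|$. Since $\operatorname{supp}\gamma\subseteq\operatorname{pa}[D]$, subtracting $|\operatorname{supp}\gamma\setminus\operatorname{supp}x|$ gives (2). Taking $x=-\Omega h$, so that $\mu=0$, gives (3). ∎

## 4. Properties of Almost All Graphs

### 4.1 Regularity

Call a pair *long* if its vertices are further apart than a fixed multiple of $\log N$. We use only that the long pairs are edges with probability $p$, independently of each other and of the short pairs.

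This covers (B) as well as (A). Group the vertices into layers by depth, as in [McKay 89]. The number of graphs with layer sizes $h_1,h_2,\dots$ is
$$\frac{N!}{\prod h_i!}\,2^{\binom N2-\sum\binom{h_i}2}\prod(1-2^{-h_i})^{h_{i+1}}.$$
Splitting a largest layer, of size $h$, into singletons multiplies this by at least $2^{\binom h2-2h}$. For each $h$ the splitting is at most $N$-to-one on sequences of sizes. So with probability tending to one every layer is smaller than $\log N$. Given the layers, the pairs in distinct nonconsecutive layers are independent fair coin tosses.

**Lemma 2.** *With probability tending to one:*

*(a) For all intervals $J$ and all $u\ne v$, the numbers of vertices of $J$ that are measured, adjacent to $u$, adjacent to both $u$ and $v$, and latent and adjacent to $u$, are within $N^{0.6}$ of $\alpha|J|$, $p|J|$, $p^2|J|$ and $(1-\alpha)p|J|$ respectively.*

*(b) Between any two disjoint sets of size at least $N^{0.6}$, the edge density is at least $p/2$.*

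*(c) For every complex matrix of rank $\rho$ supported on edges of $G$, some $O(\rho\log N)$ vertices meet all edges in its support.*

*Proof.* Parts (a) and (b) follow from Chernoff's inequality and a union bound. For (c) we adapt the sparse basis argument of [Golovnev 18, Alon 20], using two known results.

- A matroid has $k$ disjoint bases unless, for some $j\ge1$, deleting fewer than $kj$ elements lowers its rank by $j$ [Edmonds 65].
- A list of $M$ polynomials of degree at most $d$ in $l$ variables has at most $(Md+1)^l$ patterns of zeros [Rónyai 01].

Let $k$ be a large multiple of $\log N$. Applying the first result repeatedly, we can set at most $k\rho$ rows and columns to zero so that the remaining matrix has $k$ disjoint row bases and $k$ disjoint column bases.

Suppose it has $s>0$ nonzero entries. Each nonzero row has at least $k$ of them, so $s\ge k$ and at least $s/2$ lie on long pairs. Some row basis $I$ and some column basis $J$ have at most $s/k$ nonzero entries each. A matrix $S$ with these bases equals $S_{\cdot J}S_{IJ}^{-1}S_{I\cdot}$. Choosing the positions of the nonzero basis entries, clearing the determinant and applying the second result, we find at most $N^{12s/k}$ possible supports. The probability that $G$ contains one is at most $\sum_{s\ge k}N^{12s/k}p^{s/2}=o(1)$. ∎

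### 4.2 The source of the threshold

The next lemma is a capacity statement for tensor codes; compare [Pfister 26] for random binary codes. The construction in its proof is Kötter's interpolation [Kötter 96].

**Lemma 3.** *Let $a/\ell\to\alpha'\in(0,1)$ as $\ell\to\infty$, and let $x_1,\dots,x_\ell,y_1,\dots,y_\ell$ be generic in $\mathbb C^a$. Select each tensor $x_u\otimes y_v$ independently with probability $p$. With probability $1-e^{-\Omega(\ell)}$:*

*(i) If $p<\alpha'^2$, the selected tensors are independent. For every $u_0$, those with $u\ne u_0$ are also independent modulo $x_{u_0}\otimes\mathbb C^a$.*

*(ii) If $p>\alpha'^2$, they span $\mathbb C^a\otimes\mathbb C^a$.*

*Proof.* We may specialize $x_u=(1,u,\dots,u^{a-1})$. Then $x_u\otimes y_v$ is the functional $f\mapsto y_v^Tf(u)$ on vectors $f\in\mathbb C[z]^a$ of degree less than $a$. Let $S_u$ be the set of $v$ selected with $u$. If $|S_u|>a$, replace it by a random subset of size $a$. In case (i) this is exponentially unlikely to be needed.

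We impose the functionals for $u=1,2,\dots$ in turn. We maintain a basis $f_1,\dots,f_a$ of the $\mathbb C[z]$-module they annihilate, with bounds $d_i\ge\deg f_i$, starting from the unit vectors and $d_i=0$.

At step $u$, sort so that $d_1\le\dots\le d_a$. The determinant of the basis vanishes only at earlier points, so the matrix $(y_v^Tf_i(u))_{v\in S_u,\,i\le a}$ has rank $|S_u|$. Call $i$ a pivot if column $i$ is not spanned by earlier columns. Clear each other column by subtracting earlier pivots from $f_i$. Then multiply each pivot $f_i$ by $z-u$ and increase its $d_i$ by one.

The sum $\sum d_i$ always equals both the number of functionals imposed and the degree of the determinant. The coefficient vectors of $z^{d_i}$ in $f_i$ are therefore independent, and the solutions of degree less than $a$ have dimension $\sum\max(a-d_i,0)$. So the functionals are independent if all $d_i\le a$, and they span if all $d_i\ge a$.

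Given its size, $S_u$ is a random subset of a random $a$-set. Every $a$-set contains $j$ rows that are independent on the first $j$ columns. The expected number of pivots among the first $j$ indices is therefore at least $qj$, where $q=\mathbb E|S_u|/a$, with equality for $j=a$. Summation by parts at each step gives, for real $\lambda$ of either sign,
$$\mathbb E\sum_ie^{\lambda d_i}\le a\,(1+q(e^\lambda-1))^\ell.$$
Hence all $d_i/\ell$ are exponentially concentrated near $\min(p/\alpha',1)$. This number is below $\alpha'$ in case (i) and above it in case (ii). For the statement about $u_0$, impose $f(u_0)=0$ at that step. This changes the estimate by a bounded factor, and we take a union bound over $u_0$. ∎

### 4.3 Blocks

Choose $\alpha'$ strictly between $\alpha$ and $\sqrt p$. Divide $[N]$ into consecutive *cells* of length $L=\lceil N^{0.7}\rceil$, the last possibly shorter. Let $\ell$ be the integer part of a small multiple of $\log N$, and let $a=\lceil\alpha'\ell\rceil$.

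A *block* consists of $\ell-a$ latent vertices in one cell and $a$ measured vertices in the next, with all edges from the former to the latter. Choose disjoint blocks greedily. A bipartite graph of density $p/2$ with parts of size $M$ contains a complete bipartite graph with parts of size $\Omega(\log M)$ [Kővári 54]. So by Lemma 2(b), the process continues in each pair of cells until fewer than $N^{0.6}$ vertices of one kind remain.

- If $\alpha^2<p$, all but $O(N^{0.9})$ measured vertices lie in blocks.
- If $\alpha^2>p$, all but $O(N^{0.9})$ latent vertices lie in blocks. A fixed positive fraction of each full cell consists of unused measured vertices. We call these *free* and treat each as a block of size one.

Let $\theta_0$ have unit error variances, a generic matrix $M$ of latent-to-measured coefficients in each block, and all other coefficients zero. At $\theta_0$ the vectors $r_v,g_v$ of a block are supported in that block. On $O$, the $r_v$ are the columns of $[M\mid I]$ and the $g_v$ are those of $[M\mid I+MM^T]$. Both configurations are generic up to a change of basis, since $M\mapsto(I+MM^T)^{-1}M$ has invertible derivative at zero.

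Consider blocks $K$ before $K'$, separated by a whole cell. Call the pair *good* if, at $\theta_0$ and on $O$, the tensors $g_u\otimes r_v$ of the edges from $K$ to $K'$ satisfy the applicable conclusion of Lemma 3. The construction examined only edges between consecutive cells, so such a pair fails with probability $N^{-\Omega(1)}$. When one block is a singleton, it suffices that it have fewer than $a$ neighbours in the other, and the same bound holds.

By Markov's and Chernoff's inequalities there is $c_0\in(0,0.1)$, depending only on $p$ and $\alpha$, such that with probability tending to one:

**(P1)** All but $N^{2-c_0}$ pairs of block vertices lie in good pairs of blocks.

**(P2)** Suppose $\alpha^2>p$. For every interval of at least $N^{0.1}$ full cells and any distinct $i,j$ before it, a fraction $p+o(1)$ of its free vertices are children of $i$, and a fraction $p^2+o(1)$ are children of both.

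## 5. When Too Little Is Measured

Assume $\alpha^2<p$. Let $\kappa(G)$ be the codimension of $V_G$.

**Lemma 4.** *Let $G'$ have edges directed upward on $[N]$. Suppose every vertex has at least $c'|J|-N^{0.6}$ latent neighbours in every interval $J$, for fixed $c'>0$. Suppose also that $(r_v\circ g_u)_{OO}\notin T$ for at most $\beta^2$ pairs $u<v$, where $\beta\ge N^{0.6}$. Then the constraints of $G'$ are generated by those of $G'[k]$ for some $k=O(\beta)$.*

*Proof.* Let $\Xi\ne0$ be a symmetric matrix supported on $O\times O$ and orthogonal to $T$ under the trace form. Call $u$ heavy if it is the smaller member of more than $\beta$ exceptional pairs. At most $\beta$ vertices are heavy.

If $u$ is not heavy, put $\gamma=\Xi g_u$. Then $h_v=r_v^T\gamma$ is nonzero for at most $\beta$ vertices $v>u$. Apply (3) in the graph induced on $(u,N]$. Since $\gamma$ vanishes on latent vertices, each such $v$ has at most $\beta$ latent parents after $u$. So $h$, and with it $\Xi g_u=Q^Th$, vanishes beyond $u+O(\beta)$.

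Now let $t$ index the last nonzero column of $\Xi$, and take $\gamma=\Xi e_t$, which is supported on $O_t$. In $G'[t]$ the nonzero vector $\mu=\Gamma\gamma$ has entries $\mu_u=(\Xi g_u)_t$. So its support $\Lambda$ has size $O(\beta)$. Apply (2) with $x=0$. The first vertex of $\Lambda$ lies in $D$, because $Q\mu=\Omega h$. All its latent neighbours in $[t]$ are therefore counted on the left of (2), and $t=O(\beta)$.

Thus for some $k=O(\beta)$, the space $T$ contains every symmetric matrix vanishing on $O_k\times O_k$. So $V_{G'}$ has the same dimension as the product of $V_{G'[k]}$ with the space of the remaining entries. That product is irreducible and contains $V_{G'}$, so the two are equal. ∎

*Proof of Theorem 2.* Give the long pairs independent uniform labels in $[0,1]$. Let $G_s$ consist of the short edges of $G$ and the long pairs with label at most $s$, so that $G=G_p$. Let $f(G_s)$ count the long pairs that are exceptional in Lemma 4.

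An exceptional pair is not an edge, and adding it lowers $\kappa$. No added edge raises $\kappa$, and each absent long pair arrives at rate at least one. Hence
$$\mathbb E\Big[\int_{s_1}^{s_2}f(G_s)\,ds\ \Big|\ G_{s_1},O\Big]\le\kappa(G_{s_1}).\tag{4}$$

All the following statements hold with probability tending to one. Fix $\alpha^2<p_0<p_1<p$. Evaluating the derivatives at $\theta_0$ and using (P1) for $G_{p_0}$ gives $\kappa(G_{p_0})=O(N^{2-c_0})$. For fixed $p_0\le s_1<s_2\le p$, (4) then supplies $s\in[s_1,s_2]$ with $f(G_s)\le N^{2-c_0}\log N$. There are only $O(N\log N)$ short pairs, so with $N'=\lfloor N^{1-c_0/3}\rfloor$, Lemma 4 gives
$$\kappa(G_{s_2})\le\kappa(G_s)=\kappa(G_s[N'])\le\kappa(G_{s_1}[N']).$$
The graph on $[N']$ is a random graph of the same kind. Iterating a bounded number of times along a subdivision of $[p_0,p_1]$, we reach a graph on fewer than $N^{1/4}$ vertices. Therefore $\kappa(G_{p_1})\le N^{1/2}$.

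Finally choose $s$ uniformly in $[p-N^{-1.1},p]$. By (4), $f(G_s)\le N^{1.7}$. The laws of $G_s$ and $G$ differ by $O(N^{-0.1})$ in total variation, so $f(G)\le N^{1.7}$ as well. Lemma 4 with $\beta=2N^{0.85}$ proves the first assertion. The second follows because regression on all preceding measured variables can produce any positive definite extension of a covariance matrix. ∎

## 6. Further Connections Between Structure and Covariance

From now on $\alpha^2>p$, $N$ is large, and $G$ satisfies Lemma 2, (P1) and (P2). No further assumption on $G$ is needed.

### 6.1 Linear relations

**Lemma 5.** *There is an integer $C=C(p,\alpha)$ with the following property. Let $\beta\ge N^{0.6}$, $3C\beta\le t<N$, and $F\subseteq[t]$ with $|F|\le\beta$. In (i) and (ii), suppose that $\mu=Rx+\Gamma\gamma$, formed in $G[t]$, vanishes on $O_t$.*

*(i) If $\operatorname{supp}x\subseteq F\cup\operatorname{ch}[u]$ and $\operatorname{supp}\gamma\subseteq F$, then $\mu$ vanishes on $[t-C\beta]\setminus\{u\}$.*

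*(ii) If $\operatorname{supp}x\subseteq F$ and $\operatorname{supp}\gamma\subseteq F\cup\operatorname{pa}(u)$, for any $u\in[N]$, then $\mu$ vanishes on $[t-C\beta]$, and $R^T\gamma$ is supported in $[C\beta]\cup\{u\}$.*

*(iii) For $u>t$, the vectors $g_i$ with $i\in(F\cup\operatorname{pa}(u))\cap[t]$ are independent on $O_t$.*

*(iv) The vectors $r_i$ with $i\in F\cap[t-C\beta]$ are independent on $O_t$.*

*Proof.* Let $W=\operatorname{ch}[u]$ in (i) and $W=\operatorname{pa}(u)$ in (ii). By (2),
$$|(\operatorname{ch}\Lambda\cup\operatorname{pa}[D])\setminus W|\le|\Lambda|+2\beta.\tag{5}$$
If $|\Lambda|>N^{0.6}$, let $t_0$ be its $\lceil N^{0.6}\rceil$-th element. By Lemma 2(b), all but $N^{0.6}$ vertices of $(t_0,t]$ lie in $\operatorname{ch}\Lambda$. Since $\Lambda$ is latent, (5) gives
$$(1-p)(t-t_0)\le|\Lambda|+O(\beta)\le(1-\alpha)(t-t_0)+O(\beta).$$
As $p<\alpha$, it follows that $|\Lambda|=O(\beta)$ in every case.

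A vertex $i\ne u$ has at least $p(1-p)(t-i)-O(\beta)$ children in $[t]\setminus W$, and at least $p(1-p)i-O(\beta)$ parents outside $W$. In (ii) the first bound also holds for $i=u$. Now (5) gives (i) and (ii).

For (iii), apply (ii) with $x=0$. The two sides of $Q\mu=\Omega h$ have disjoint supports, so $h=0$ and $\gamma=0$. For (iv), apply (ii) with $\gamma=0$. Then $x=Q\mu$ vanishes on $[t-C\beta]$. ∎

### 6.2 Small subspaces involve few variables

The next proof combines the scaling of [Forster 02] with a projection argument of the kind used in [Lubotzky 08].

**Lemma 6.** *Let $P$ be a nonsingular $\rho\times\rho$ matrix with disjoint row and column index sets $V,A$. Let the random set $W$ contain each index with probability $p+o(1)$ and each two indices with probability $p^2+o(1)$, uniformly. Then*
$$\mathbb E\operatorname{rank}P[V\setminus W,\,A\cap W]\ge(p(1-p)/2-o(1))\rho.$$

*Proof.* Let $\mathcal P=\{(\lambda,P\lambda)\}\subseteq\mathbb C^{A\cup V}$. The submatrix has nullity $\dim(\mathcal P\cap\mathbb C^W)$, which is unchanged by scaling coordinates. Let $y_i$ be the rows of $\binom IP$ and consider
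$$\log\det\Big(\sum e^{z_i}y_i^*y_i\Big)-\tfrac12\sum z_i.$$
The Cauchy–Binet terms for $A$ and $V$ show that this function is bounded below. Its gradient is therefore arbitrarily small somewhere. The gradient has entries $\Pi_{ii}-1/2$, where $\Pi$ is the orthogonal projection onto $\mathcal P$ after scaling coordinate $i$ by $e^{z_i/2}$. So we may assume $\Pi_{ii}=1/2+o(1)$.

The nullity is at most $\sum_{i,j\in W}|\Pi_{ij}|^2$, which has expectation
$$p^2\rho+p(1-p)\sum_i\Pi_{ii}^2+o(\rho)=p^2\rho+p(1-p)\rho/2+o(\rho).$$
Subtract this from $\mathbb E|A\cap W|=(p+o(1))\rho$. ∎

**Lemma 7.** *Let $N^{0.6}\le d=o(N)$, let $Y\subseteq\mathbb C^O$ have dimension at most $d$, and let $v-d\le t_v<v$ for each $v$. There is a set $F$ of $O(\sqrt{dN}\log N)$ vertices such that, for $v\notin F$, every $\gamma\in\mathbb C^{\operatorname{pa}(v)}$ with $\Gamma\gamma\in Y$ on $O_{t_v}$ is supported in $F$.*

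*Proof.* For each $v$ these $\gamma$ form a vector space. Choose $\gamma_v$ in it with largest support, and let $S$ have rows $\gamma_v^T$. Put $\sigma=\lceil\sqrt{dN}\rceil$. By Lemma 2(c) it suffices to show that $P=SR$ has rank $O(\sigma)$.

Let $Z=[M\sigma]$ for a large constant $M$, and let $k=d+3CM\sigma$. Suppose $P[V,A]$ is nonsingular of size $\sigma$, with $V,A$ disjoint subsets of $(k,N]$. For $\lambda$ supported on edges from $Z$ to $A$, define
$$\Psi(\lambda)_{vu}=\sum_{a\in A}P_{va}\lambda_{au}\qquad(v\in V,\ u\in Z\setminus\operatorname{pa}(v)).$$
Apply Lemma 6 with $W=\operatorname{ch}(u)$ for $u$ uniform in $Z$. This gives
$$\operatorname{rank}\Psi=\sum_{u\in Z}\operatorname{rank}P[V\setminus\operatorname{ch}(u),A\cap\operatorname{ch}(u)]\ge p(1-p)M\sigma^2/3.$$

On the other hand, fix a basis of $Y$, and express each $\Gamma\gamma_v$ on $O_{t_v}$ in terms of it. The $\lambda$ for which $\partial_\lambda$ annihilates the basis entries and all these coefficients form a subspace of codimension at most $2dN$. For such $\lambda$ we have $(\partial_\lambda\Gamma)\gamma_v=-\Gamma\,\partial_\lambda\gamma_v$ on $O_{t_v}$. By (1), on $O_{t_v}$,
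$$\sum_{u\in Z\setminus\operatorname{pa}(v)}\Psi(\lambda)_{vu}\,g_u\in\langle g_i:i\in\operatorname{pa}(v)\rangle+\langle r_a:a\in A\rangle.$$
At most $d$ parents of $v$ exceed $t_v$. By Lemma 5(iii), row $v$ of $\Psi(\lambda)$ is thus confined to a fixed space of dimension at most $d+\sigma$. Hence $\operatorname{rank}\Psi\le2dN+\sigma(d+\sigma)\le4\sigma^2$, a contradiction for large $M$.

So a maximal nonsingular $P[V,A]$, with $V,A$ disjoint in $(k,N]$, has size less than $\sigma$. By maximality its Schur complement is diagonal on $(k,N]\setminus(V\cup A)$. Thus $P-\Delta$ has rank $O(\sigma)$ for some diagonal $\Delta$. Since $P$ is strictly triangular, $\Delta$ has only $O(\sigma)$ nonzero entries. ∎

### 6.3 Changes of low rank

Fix $\beta=\lceil N^{1-c_0/5}\rceil$ and $t=N-\beta$. Say that $F$ *covers* $\xi$ if, within $G[t]$, it meets every edge with $\dot b_{vu}\ne0$ and contains every $v$ with $\dot\omega_v\ne0$.

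**Proposition 8.** *If $\dot\Sigma=x\circ y$, then after a rescaling is added, $\xi$ is covered by at most $\beta$ vertices.*

*Proof.* Let $m\sim N^{1-c_0/2}$ be a multiple of $L$, and let $z=\lceil m\log N\rceil$. We first rule out a set $Z\subseteq[t]$ of $z$ vertices from distinct blocks for which the $2z$ vectors $g_u,\dot g_u$, $u\in Z$, are independent on $O_t$.

*Step 1: choosing a window.* Suppose $Z$ exists, and let $Y$ be the span of these vectors on $O$. A *window* is an interval $(t',t'+m]\subseteq(t+m,N]$ with $t'$ a multiple of $m$. Apply Lemma 7 with $d=2z$, taking $t_v=t'$ in each window and $t_v=v-1$ elsewhere. The resulting $F$ has size $o(\beta)$, so some window contains only $o(m)$ of its elements.

Fix that window. Let $J$ be its measured vertices, let $A$ be its free vertices, and put $I=O_{t'}$. Restrict each symmetric matrix to its $I\times I$ and $I\times J$ parts, and put
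$$\mathcal U=\{0\}\times\big(\mathbb C^I\otimes\langle r_v|_J:v\in A\rangle+\langle g_u|_I:u\in Z\rangle\otimes\mathbb C^J\big).$$
Only the parameters of $G[t'+m]$ affect these parts of $\Sigma$. Divide them into three classes.

1. Edges into $A$, and edges from $Z$ into the window. Their derivatives lie in $\mathcal U$.
2. The other edges of good pairs $(K,K')$ with $K\subseteq[t']$ and with $K'$ inside $[t']$ or inside the window.
3. All remaining parameters. By (P1) there are $O(m^2)$.

The derivatives for class 2 are independent modulo $\mathcal U$. At $\theta_0$ this splits into one statement for each pair of blocks, and each follows from goodness. The displayed $r_v$ are independent at $\theta_0$, as are the displayed $g_u$. So $\mathcal U$ has the same dimension at $\theta_0$ as at $\theta$, and the independence passes to $\theta$.

*Step 2: differentiating again.* Let $\lambda$ be supported on edges from $Z$ to $A$, with rows $\lambda_v$. Require $\partial_\lambda$ to annihilate $x$, $y$ and the class 3 coordinates of $\xi$. These are $O(m^2)$ linear conditions. Apply $\partial_\lambda$ to $\dot\Sigma=x\circ y$. Since mixed partial derivatives commute, on $O$ we get
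$$d\Sigma(\partial_\lambda\xi)+\sum\lambda_{vu}(\dot r_v\circ g_u+r_v\circ\dot g_u)=0.$$
The restriction of the sum lies in $\mathcal U$, because $r_v$ and $\dot r_v$ vanish on $I$. So the class 2 coordinates of $\partial_\lambda\xi$ vanish too.

Write $\dot b_v$ for row $v$ of $\dot B$, as a column. Modulo $\langle g_u:u\in Z\rangle\otimes\mathbb C^J$, the $I\times J$ part now reads
$$\sum_{v\in A}(\Gamma\,\partial_\lambda\dot b_v+\dot\Gamma\lambda_v)\otimes r_v=0.$$
The $r_v$ are independent on $J$, so each $\lambda_v$ lies in
$$E_v=\{\zeta\in\mathbb C^{Z\cap\operatorname{pa}(v)}:\ \dot\Gamma\zeta\in\langle g_i:i\in Z\cup\operatorname{pa}(v)\rangle\text{ on }I\}.$$
The codimensions of the $E_v$ therefore sum to $O(m^2)$, and their average over $A$ is $O(m)$.

*Step 3: the contradiction.* For $v\in A\setminus F$, the choice of $F$ lets us replace $\operatorname{pa}(v)$ by $F\cap\operatorname{pa}(v)$ in the span defining $E_v$. On a subspace of further codimension at most $m$, we can also omit the parents after $t'$.

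By Lemma 5(iii), the $g_i$ with $i\in(F\cup Z)\cap[t']$ extend to a basis of $\mathbb C^I$. Write the $\dot g_u$, $u\in Z$, in this basis and delete the rows indexed by $Z$. By hypothesis the result has rank $z$. Choose a nonsingular submatrix $P[V,Z]$.

Take $v$ uniform in $A$. Let $W$ consist of $\operatorname{pa}(v)$ together with each added basis vector independently with probability $p$. We have shown that for $v\notin F$ the rank of $P[V\setminus W,Z\cap W]$ is at most $\operatorname{codim}E_v+m$. Its expectation is therefore $o(z)$. By (P2), this contradicts Lemma 6. So $Z$ does not exist.

*Step 4: the cover.* Choose a maximal set of block vertices $u\le t$ whose $g_u,\dot g_u$ are jointly independent on $O_t$. It has fewer than $\ell z$ elements. Let $Y_0$ be the span of these vectors. For any other block vertex $u\le t$, either $g_u\in Y_0$ or $\dot g_u\in\mathbb Cg_u+Y_0$, on $O_t$. By Lemma 5(iii), the first case occurs at most $2\ell z$ times.

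In the second case, for latent $u$, a rescaling removes the multiple of $g_u$ without changing the other $\dot g_i$ on $O$. For measured $u$ we already have $\dot g_u\in\langle x,y\rangle$. Only $O(N^{0.9})$ vertices lie outside blocks. So after rescaling, all $\dot g_u$ with $u\le t$ lie on $O_t$ in a space $Y_1$ of dimension $O(\ell z)$.

On $O_{v-1}$ we have the identity $g_v=\sum_ub_{vu}g_u$. Its derivative shows that $\Gamma\dot b_v\in Y_1$ there, for $v\le t$. By Lemma 7, some $o(\beta)$ vertices meet all edges of $G[t]$ with $\dot b_{vu}\ne0$.

In particular $\dot B$ has rank $o(\beta)$ on $[t]$. By (1), $R\dot\Omega R^T$ has rank $o(\beta)$ on $O_t\times[t]$. So the $r_v$ with $v\le t$ and $\dot\omega_v\ne0$ span a space of dimension $o(\beta)$ on $O_t$. Lemma 5(iv), with a size bound that is $o(\beta)$ and exceeds this dimension, shows that there are only $o(\beta)$ such $v$. ∎

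### 6.4 From measured covariances to all covariances

For $F\subseteq[t]$ let $\mathcal Y(F)=\langle r_v,g_v:v\in F\rangle\subseteq\mathbb C^t$. Call $x\in\mathbb C^O$ *simple* if it agrees on $O_t$ with some $\tilde x\in\mathcal Y(F)$ with $|F|\le\beta$. We call $\tilde x$ a *lift* of $x$. Put $\tau=t-9C\beta$.

**Proposition 9.** *Suppose $\dot\Sigma=x\circ y$. Then $x$ or $y$ is simple. If both are, with any lifts $\tilde x,\tilde y$, then after a rescaling is added, $\dot\Gamma=\tilde x\circ\tilde y$ on $[\tau]$.*

*Proof.* Take the cover $F$ of Proposition 8. By (1), $x\circ y$ vanishes in the quotient of $\mathbb C^{O_t}$ by the restriction of $\mathcal Y(F)$. One factor therefore vanishes there, which is the first claim.

For the second, enlarge $F$ to size at most $3\beta$ so that $\tilde x,\tilde y\in\mathcal Y(F)$. Choose $F_1,F_2\subseteq[t]$ minimizing $|F_1|+2|F_2|$ subject to two conditions:

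- every edge of $G[t]$ with $\dot b_{vu}\ne0$ has $u\in F_1$ or $v\in F_2$;
- the space $\mathcal Y=\langle g_u:u\in F_1\rangle+\langle r_v:v\in F_2\rangle$ contains $\mathcal Y(F)$.

The minimum is at most $9\beta$. Let $\mathcal N=\langle r_v:v\in F_2,\ v>\tau\rangle$, whose elements vanish on $[\tau]$. Call the other listed generators of $\mathcal Y$ *main*.

The main generators are independent on $O_t$ modulo $\mathcal N$. To see this, suppose $Rx'+\Gamma\gamma$ vanishes on $O_t$, with $x'$ supported in $F_2$ and $\gamma$ in $F_1$. Apply Lemma 5(ii) with two different choices of $u$. It shows that $h=R^T\gamma$ is supported in $[9C\beta]$ and that $x'=-\Omega h$ on $[\tau]$. So $D=\operatorname{supp}h\subseteq F_2$.

If $D$ were nonempty, we could remove it from $F_2$ and add $\operatorname{pa}[D]$ to $F_1$. Both conditions would persist, since $\omega_vr_v=\Gamma q_v$, and by (3) the cost would fall. Hence $\gamma=0$ and $x'$ vanishes on $[\tau]$, as required.

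By (1) we can write $\dot\Gamma-\tilde x\circ\tilde y=\sum_ff\circ z_f$ on $[t]$, summing over all generators. Here
$$z_f\in\mathcal Y+\langle r_v:v\in\operatorname{ch}(u)\rangle\ \text{ if }f=g_u,\qquad z_f\in\mathcal Y+\langle g_u:u\in\operatorname{pa}(v)\rangle\ \text{ if }f=r_v.$$
The sum vanishes on $O_t$. By the independence just proved, there is an antisymmetric matrix $(c_{ff'})$, indexed by main generators, such that for main $f$,
$$z_f=\sum_{f'}c_{ff'}f'+n_f+\mu_f,$$
with $n_f\in\mathcal N$ and $\mu_f$ vanishing on $O_t$.

The antisymmetric terms cancel in the sum. By Lemma 5(i) and (ii), $\mu_f$ vanishes on $[\tau]$, except that for $f=g_u$ with $u$ latent it may be a multiple of $e_u$. What remains on $[\tau]$ is a combination of the rescalings $e_u\circ g_u$. ∎

## 7. Inferring Latent Variables

We now prove Theorem 1. Vectors and matrices of $G$ are restricted to $[\tau]$. Put $I=O_\tau$, $k=\lceil N^{2/3}\rceil$, and
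$$U_0=(3k,\ \tau-C(4C+4)\beta].$$
With $c=c_0/6$, this interval contains $U$.

### 7.1 A condition on supports

For $a\in\mathbb C^\tau$ let $\Phi_v(a)=\sum_{i<v}a_iq_i/\omega_i$. Suppose $x,y$ are simple and $x\circ y\in T$. Put $a=Q\tilde x$ and $a'=Q\tilde y$. By Proposition 9 and (1), some direction satisfies
$$a\circ a'=\dot BR\Omega+(\dot BR\Omega)^T+\dot\Omega.$$
Solving the strictly lower triangle for row $v$ of $\dot B$ gives
$$\operatorname{supp}\big(a_v\Phi_v(a')+a'_v\Phi_v(a)\big)\subseteq\operatorname{pa}(v)\qquad(v\le\tau).\tag{6}$$

Let $H$ have generic parameters giving $\Sigma$, and mark its matrices by primes. For each vertex $j$ of $H$ let $w_j=R'_{Oj}$ and $s_j=\Gamma'_{Oj}$. For any derivation $\partial$ of $\mathbb C$ we have $\partial\Sigma=d\Sigma(\partial\theta)\in T$. Using the derivations for the parameters of $H$, we obtain
$$w_jw_j^T\in T,\qquad w_i\circ s_j\in T\quad\text{if $i=j$ or $j\to i$ in $H$}.\tag{7}$$
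The case $i=j$ follows from $s_j=\sum_lb'_{jl}s_l+\omega'_jw_j$.

### 7.2 The errors of the rival

By (7) and Proposition 9, each $w_j$ is simple. Fix a lift $\tilde w_j$ and put $a^j=Q\tilde w_j$.

*At most one element of $\operatorname{supp}a^j$ exceeds $k$.* Let $v<v^+$ be consecutive elements of the support. For each $u\in\operatorname{pa}(v)\setminus\operatorname{pa}(v^+)$, (6) gives $\Phi_{v^+}(a^j)_u=0$. This expresses $b_{vu}$ through earlier rows of $B$ and the numbers $a^j_i/\omega_i$. Hence
$$\sum_v|\operatorname{pa}(v)\setminus\operatorname{pa}(v^+)|\le|\operatorname{supp}a^j|.$$
Each term is at least $p(1-p)v-O(N^{0.6})$, so all but $O(N^{0.6})$ terms are at least $2$. The support thus has size $O(N^{0.6})$, and then each of its elements except the last is $O(N^{0.6})$.

If the last element exceeds $k$, we call it the *type* of $j$.

*The $\tilde w_j$ span all vectors on $I\cup(k,\tau]$.* By Proposition 9 there are directions $\xi_j$ with $\dot\Sigma=w_jw_j^T$ and $\dot\Gamma=\tilde w_j\tilde w_j^T$. The direction $\sum\omega'_j\xi_j-(0,\Omega)$ has $\dot\Sigma=0$. Proposition 9 with $x=y=0$ gives
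$$\sum_j\omega'_j\tilde w_j\tilde w_j^T=\Gamma+\Delta\Gamma+\Gamma\Delta,$$
where $\Delta$ is diagonal and zero on measured vertices.

Multiply by $Q$ on the left and $Q^T$ on the right. The left side becomes $\sum\omega'_ja^j(a^j)^T$, which is diagonal on $(k,\tau]$. So the triangular matrix $Q\Delta R$ equals $\Delta$ there, and $\Delta$ is constant along edges in that interval. Every vertex of the interval has a measured neighbour in it, so $\Delta$ vanishes on it. On $I\cup(k,\tau]$ the displayed sum is therefore a principal submatrix of $\Gamma$, which is nonsingular.

### 7.3 Each latent variable has a counterpart

We show that for each latent $u\in U_0$, some latent vertex $j$ of $H$ has $w_j\ne0$ on $I$ and has $s_j$ simple, with a lift equal on $[\tau]$ to a nonzero multiple of $g_u$.

Put $\mu_j=\tilde w_j-\sum_ib'_{ij}\tilde w_i$. These vectors have the same span as the $\tilde w_j$. Since $R'Q'$ is the identity, on $I$ we have $\mu_j=e_j$ if $j\in I$ and $\mu_j=0$ otherwise. By Section 7.2, some $j\notin I$ therefore has $(\mu_j)_u\ne0$.

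Let $\Theta$ be the set of types of $j$ and its children. Then $Q\mu_j$ is supported in $[k]\cup\Theta$. At least $3\beta$ elements of $\Theta$ are at most $\tau-4C\beta$. Otherwise $Q\mu_j$ would have at most $(4C+4)\beta$ nonzero entries, and Lemma 5(ii) would give $(\mu_j)_u=0$.

By Lemma 5(iv), the vectors $w_i$ for $j$ and its children span at least $3\beta$ dimensions on $I$. On $O_t$ the simple vectors lie in finitely many spaces of dimension at most $2\beta$. So some combination $w$ of these $w_i$ is not simple. Since $w\circ s_j\in T$, Proposition 9 shows that $s_j$ is simple.

Neither $s_j$ nor $w_j$ vanishes on $I$. Indeed
$$\partial s_j/\partial\omega'_j=R'_{jj}w_j,\qquad\partial w_j/\partial b'_{ij}=R'_{jj}w_i,$$
with $R'_{jj}\ne0$, so either vanishing would force all these $w_i$ to vanish on $I$.

Put $a'=Q\tilde s_j$ and $\gamma=\Phi_{\tau+1}(a')$, so that $\tilde s_j=\Gamma\gamma$. The supports of $a'$ and $\gamma$ have the same last element $u'$. Let $v>2k$ be the type of $i$, where $i$ is $j$ or one of its children.

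- If $v<u'$, then (6) at $u'$ says that $\Phi_{u'}(a^i)$ is supported in $\operatorname{pa}(u')$. This gives $\operatorname{pa}(v)\setminus[k]\subseteq\operatorname{pa}(u')$, contrary to Lemma 2(a).
- If $v>u'$, then (6) at $v$ gives $\operatorname{supp}\gamma\subseteq\operatorname{pa}(v)$.

Thus $Q\mu_j$ is supported in $[2k]\cup\operatorname{ch}[u']$. By Lemma 5(i), $\mu_j$ is a multiple of $e_{u'}$ on $[\tau-C\beta]$. So $u'=u$.

It follows that $Q\mu_j$ is nonzero at every child $v\le\tau-C\beta$ of $u$. Each such child lies in $\Theta$, so $\operatorname{supp}\gamma\subseteq\operatorname{pa}(v)$. By Lemma 2(a), their only common parent is $u$. Hence $\tilde s_j=\nu_ug_u$ with $\nu_u\ne0$.

Finally, $j$ is latent. If it were measured, then $j>\tau$ and $g_j=\nu_ug_u$ on $I$. Apply the derivation for $b_{ji}$, where $i\le\tau$ is a parent of $j$ in $G$ other than $u$. This gives $g_i\in\mathbb Cg_u$ on $I$, contrary to Lemma 5(iii).

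Set $\iota(u)=j$. For measured $u\in U_0$ set $\iota(u)=u$ and $\nu_u=1$, with lift $\tilde s_u=g_u$. Here too $w_u\ne0$ on $I$. By Lemma 5(iii), $\iota$ is injective.

### 7.4 The effects agree

Fix $u\in U_0$ and $j=\iota(u)$. Apply (6) to $w_j\circ s_j$. Now $a'=\nu_u\Omega R^Te_u$, which is nonzero at $u$ and at its parents.

As in the first case above, $j$ has no type in $(2k,u)$. So for each parent $i>2k$ of $u$, (6) says that $\Phi_{2k+1}(a^j)$ is supported in $\operatorname{pa}(i)$. By Lemma 2(a), no vertex of $[2k]$ is a parent of all these $i$. Thus $a^j$ vanishes on $[2k]$. It follows that $\tilde w_j=\delta_ur_v$ for some $v\ge u$, and this vector is nonzero on $I$.

Let $\partial$ be the derivation for $\omega'_j$. By Proposition 9, $\partial\Gamma$ equals $\delta_u^2r_vr_v^T$ plus a rescaling. For $i\in U_0$, apply $\partial$ to the equation $s_{\iota(i)}=\nu_ig_i$ on $I$. We get
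$$\big(R'_{\iota(i),j}\,\delta_u-\nu_i\delta_u^2R_{iv}\big)r_v\in\mathbb Cg_i\quad\text{on }I.$$
The vector $r_v$ vanishes on $[k]$, while $g_i$ is nonzero at a measured parent of $i$ in $[k]$. So the coefficient in parentheses is zero. For $i=u$, the fact that $R'_{jj}\ne0$ forces $R_{uv}\ne0$, and hence $v=u$. Therefore
$$R'_{\iota(i),\iota(u)}=\nu_i\,R_{iu}\,\delta_u\qquad(i,u\in U_0).\tag{8}$$
Dividing by the case $i=u$ proves (b).

For (a), restrict (8) to $U$ and invert. Since $U$ is an interval, $(R_{UU})^{-1}=Q_{UU}$. Let $U'=\iota(U)$ and let $W$ be the other vertices of $H$. The inverse of $R'_{U'U'}$ is the Schur complement
$$Q'_{U'U'}-B'_{U'W}(Q'_{WW})^{-1}B'_{WU'}.\tag{9}$$
At generic parameters, an off-diagonal entry of (9) is nonzero exactly when there is a corresponding directed path with all intermediate vertices in $W$. By (8), the matrices (9) and $Q_{UU}$ have the same support. This proves Theorem 1. ∎

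## 8. Asymptotic Reliability

*Proof of Theorem 3.* The first step is the dimension argument also used in [Asiaee 26]. If $H$ can produce the generic $\Sigma$ of $G$, then $V_H\supseteq V_G$. Both varieties are irreducible and $G$ is a candidate, so a candidate of least dimension is equivalent to $G$.

The chosen $H$ has at most $N$ vertices, so $|W|=O(N^{1-c})$ in (9). The second term of (9) has rank at most $|W|$ and, under $\iota$, is supported on edges of $G$. By Lemma 2(c), it vanishes after $O(N^{1-c}\log N)$ further vertices are deleted. On those that remain, $\iota$ is an isomorphism. ∎

The procedure has a consistent sample version if the errors have finite fourth moments and an upper bound on $N$ is known. With $n$ independent observations, admit the graphs within that bound whose models come within $n^{-1/3}$ of the sample covariance. There are finitely many candidates. As $n\to\infty$, with probability tending to one, $G$ is admitted and every admitted $H$ has $\Sigma\in V_H$. The preceding proof then applies.

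## 9. Conclusion

For almost every acyclic linear structure, measuring a random 71 percent of the variables determines nearly all of the structure. This includes the existence of the unmeasured variables, their connections, and their effects up to a choice of units. At 70 percent, the equality constraints reveal neither the causal order nor any latent variable beyond a vanishing initial fraction.

The procedure of Theorem 3 is an exhaustive search, and we have no bound on the sample size it needs. Theorem 2 does not address inequality constraints. We have also not treated the critical case $\alpha^2=p$, or densities that tend to zero. The main remaining question is whether a feasible procedure can extract the information that Theorem 1 shows to be present.

## References

[Adams 21] J. Adams, N. Hansen, K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. NeurIPS, 2021.

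[Alon 20] N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset. The minrank of random graphs over arbitrary fields. *Israel J. Math.*, 2020.

[Asiaee 26] A. Asiaee, S. Pal, J. O'Quinn, J. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

[Chiantini 12] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.

[Dai 26] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.

[Dong 24] X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. ICLR, 2024.

[Edmonds 65] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards*, 1965.

[Forster 02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 2002.

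[Foygel 12] R. Foygel, J. Draisma, M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.*, 2012.

[Golovnev 18] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. *IEEE Trans. Inform. Theory*, 2018.

[Gortler 19] S. Gortler, L. Theran, D. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma*, 2019.

[Kötter 96] R. Kötter. *On Algebraic Decoding of Algebraic-Geometric and Cyclic Codes.* Thesis, Linköping, 1996.

[Kővári 54] T. Kővári, V. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.

[Lubotzky 08] A. Lubotzky, E. Zelmanov. Dimension expanders. *J. Algebra*, 2008.

[McKay 89] B. McKay. On the shape of a random acyclic digraph. *Math. Proc. Cambridge Philos. Soc.*, 1989.

[Ng 24] I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, K. Zhang. Score-based causal discovery of latent variable causal models. ICML, 2024; arXiv:2605.20396.

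[Pfister 26] H. Pfister, O. Sprumont, G. Zémor. Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels. arXiv:2611.14087.

[Richardson 02] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Ann. Statist.*, 2002.

[Rónyai 01] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.

[Silva 06] R. Silva, R. Scheines, C. Glymour, P. Spirtes. Learning the structure of linear latent variable models. *J. Mach. Learn. Res.*, 2006.

[Spirtes 90] P. Spirtes, C. Glymour, R. Scheines. Causality from probability. In *Evolving Knowledge in Natural Science and Artificial Intelligence*, Pitman, 1990.

[Sturma 25] N. Sturma, M. Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170.

[Sullivant 10] S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.

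[van Ommen 17] T. van Ommen, J. Mooij. Algebraic equivalence of linear structural equation models. UAI, 2017.

[Verma 90] T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.
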